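# A Short Proof of the Instance-Dependent Regret Bound for Learning to Activate and Scale

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main regret theorem of Yang, Lu, Wen, Chen, Lu, Zhou, and Zhou for Variance-Aware UCB (VA-UCB) in resource allocation with minimum commitments. A transfer of resource between two activities bounds the loss in each period. An exponential supermartingale shows that an activity receives total activation probability $O(L/z^2)$ while its index exceeds its mean by at least $z$, where $L$ is a logarithmic confidence factor. Integrating this tail bound gives all three terms of the theorem. The proof needs no lower bound on observation counts and no solution of the optimistic allocation problem. It has explicit constants and lowers the logarithmic exponent in the activation-tie term from $4/3$ to $2/3$. The worst-case square-root guarantee follows from the same estimate.

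*Key words:* resource allocation; semi-bandit learning; exchange argument

## 1. Introduction

A platform with a recurring budget can open another activity or invest more in one that is already open. Opening an activity costs a minimum commitment and reveals one observation, while further investment has diminishing returns. Yang et al. (n.d.) model this choice and propose VA-UCB. Their Theorem 1 states that, at a positive optimal price $\lambda^*$ and with probability at least $1-\alpha_T$,

$$
\mathcal R_{\mathsf U}(T)\le C\left(L_T\sum_{a\in\mathcal I}\frac1{\lambda^*-\mu_a}+\frac{KL_T^2}{\lambda^*}+\alpha_G^{-1/3}G^{2/3}T^{1/3}L_T^{4/3}\right).\tag{1}
$$

Here $C$ is universal, $\alpha_T=b/(T+b)$ for a fixed $b>0$, and $L_T=\log(eKT/\alpha_T)$. Among the $K$ activities, those in $\mathcal I$ have means below the price, and $G$ have means equal to it. The coefficient $\alpha_G$ measures the quadratic cost of giving the tied activities the wrong total.

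Yang et al. develop a four-regime description of optimal allocations, monotonicity of the dual price, and a closed form for the confidence endpoint. They work on a joint confidence and counting event, and account separately for activation, scaling, and tie errors. We show that two short estimates suffice.

### 1.1. Main Contributions

1. **One exchange inequality for all allocation regimes.** If an activity receives too much, another receives too little. Comparing their marginal rewards controls both mistaken activation and excess scaling. The optimistic problem is never solved, and its price never appears.

2. **One tail bound in place of confidence widths and counting.** We place the activation probabilities inside the exponential supermartingale. It then bounds directly how much activation probability is spent at each error level. The observation count drops out, so there is no counting event.

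3. **A common treatment of tied and inactive activities.** We give each tied activity an artificial gap $\gamma$, at a cost proportional to $\gamma^2$ per period. It then enters the same sum as the inactive activities. Choosing $\gamma$ gives the cube-root term, with $L_T^{2/3}$ in place of $L_T^{4/3}$.

The only earlier proof of (1) that we know is in the electronic companion of Yang et al., which was not available to us. Our comparison is therefore with the argument described in their main text. The companion also holds the formulas for $\alpha_G$ and the policy's confidence factor $L_c$. For this reason, we prove our bound for every $L_c>0$ and for the largest possible quadratic coefficient. Section 4.1 recovers (1). We use none of their lemmas or propositions.

### 1.2. Literature Review

We identify the precedents for the allocation argument and then those for the statistical argument.

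**1.2.1. Exchange arguments and budgeted bandits.** The model, the policy, the three sources of loss, and the idea of measuring ties through their total allocation are due to Yang et al. Kveton et al. (2014) analyze polymatroid semi-bandits by exchanging mass between chosen and optimal items. Our exchange is a concave, single-budget version of that idea. They also use the familiar device of splitting gaps at a free threshold. Luedtke et al. (2019) study activation under an expected per-round budget, including ties at the margin. Bachoc et al. (2025) obtain polylogarithmic regret under diminishing returns from a loss that is quadratic in estimation error.

**1.2.2. Summing optimistic errors.** Russo and Van Roy (2013) sum confidence widths by counting how often they exceed each level. Simchowitz and Jamieson (2019) obtain gap-dependent bounds by clipping small optimistic errors. We use both ideas. Random observation is handled through triggering groups by Wang and Chen (2017) and through conditional expectations by Liu et al. (2023). Our supermartingale serves that purpose with high probability. Our proof of optimism is standard peeling, as in Howard et al. (2021).

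### 1.3. Organization

Section 2 gives the model and the tie coefficient. Section 3 states the two estimates, Section 4 states the regret guarantees, and Section 5 concludes. Appendix A proves the two estimates and the main theorem. Appendix B verifies that the tie coefficient is positive and proves the corollaries.

## 2. Model and Optimal Allocation

Section 2.1 recalls the model and policy. Section 2.2 records the optimality conditions.

### 2.1. Model, Policy, and Performance Measure

Activity $a\in[K]=\{1,\dots,K\}$ has capacity $n_a\ge1$ and unknown mean $\mu_a\in[0,1]$. The budget satisfies $0<B<\sum_an_a$. Write $\wedge$ and $\vee$ for minimum and maximum, and $y_+=y\vee0$. Set

$$
h(y)=y\wedge\sqrt y,\qquad \mathcal X=\Big\{\boldsymbol x:0\le x_a\le n_a,\ \sum_ax_a\le B\Big\}.
$$

The function $h$ is concave, and its one-sided derivatives $h'_\pm$ lie in $(0,1]$.

In period $t$, the platform chooses $\boldsymbol x_t\in\mathcal X$ from the history $\mathscr H_{t-1}$. It activates $a$ with probability $p_{t,a}=x_{t,a}\wedge1$, at level $x_{t,a}\vee1$. Let $A_{t,a}$ be the activation indicator. An activation reveals $X_{t,a}\in[0,1]$ and earns $X_{t,a}\sqrt{x_{t,a}\vee1}$. Given the history and the realized allocation, this observation has mean $\mu_a$. No independence is assumed.

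The conditional expected reward from $a$ is $\mu_ah(x_{t,a})$. The benchmark, one-period loss, and regret are

$$
J^*=\max_{\boldsymbol x\in\mathcal X}\sum_a\mu_ah(x_a),\qquad r(\boldsymbol x)=J^*-\sum_a\mu_ah(x_a),\qquad \mathcal R_{\mathsf U}(T)=\sum_{t=1}^Tr(\boldsymbol x_t).
$$

Let $N_{t,a}$ and $\widehat\mu_{t,a}$ be the number and average of the observations of $a$ before period $t$. Given $L_c>0$, VA-UCB sets $U_{t,a}=1$ if $N_{t,a}=0$, and otherwise

$$
U_{t,a}=\max\left\{u\in[0,1]:u-\widehat\mu_{t,a}\le\frac32\sqrt{\frac{u(1-u)L_c}{N_{t,a}}}+\frac{uL_c}{3N_{t,a}}\right\}.\tag{2}
$$

It chooses $\boldsymbol x_t$ to maximize $\sum_aU_{t,a}h(x_a)$ over $\mathcal X$, with any deterministic tie rule. Write $\varepsilon_{t,a}=U_{t,a}-\mu_a$.

### 2.2. Price and Activation Ties

Let $\lambda^*$ be the largest optimal multiplier of the benchmark's budget constraint, and suppose $\lambda^*>0$. The standard Lagrange conditions for a concave program say that $\boldsymbol x^*$ is optimal if and only if

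$$
\sum_ax_a^*=B,\qquad x_a^*\in\operatorname*{arg\,max}_{0\le y\le n_a}\{\mu_ah(y)-\lambda^*y\}\quad\text{for all }a.\tag{3}
$$

Set $\mathcal I=\{a:\mu_a<\lambda^*\}$, $\mathcal G=\{a:\mu_a=\lambda^*\}$, and $G=|\mathcal G|$. The function $h$ is the identity on $[0,1]$, and beyond one it is strictly concave and below the identity. Hence the maximizing set in (3) is $\{0\}$ on $\mathcal I$, is $[0,1]$ on $\mathcal G$, and is a single point of $[1,n_a]$ otherwise. It follows that all optimizers have the same tied total $S^*=\sum_{a\in\mathcal G}x_a^*$, and every division of $S^*$ within $[0,1]^{\mathcal G}$ is optimal.

Define the excess tied activation and the tie coefficient by

$$
\delta(\boldsymbol x)=\Big(\sum_{a\in\mathcal G}(x_a\wedge1)-S^*\Big)_+,\qquad \alpha_*=\inf_{\boldsymbol x\in\mathcal X:\ \delta(\boldsymbol x)>0}\frac{r(\boldsymbol x)}{\delta(\boldsymbol x)^2}.\tag{4}
$$

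If no excess is feasible, as when $G=0$, then $\alpha_*=\infty$ and its negative powers are zero.

**PROPOSITION 1 (Positivity of the tie coefficient).** *If $\lambda^*>0$, then*

$$
\frac1{\alpha_*}\le\frac{4B}{\lambda^*}+\sum_{a:\,\mu_a>\lambda^*}\frac1{\mu_a-\lambda^*}.
$$

This proposition serves only to show that the regret bound is finite.

## 3. Loss and Error Control for VA-UCB

Section 3.1 bounds loss by estimation errors. Section 3.2 bounds how long those errors persist.

### 3.1. Loss in One Period

The first estimate is deterministic and applies to any optimistic indices.

**PROPOSITION 2 (Exchange bound).** *Suppose $\lambda^*>0$ and $\boldsymbol U=\boldsymbol\mu+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon\ge\mathbf0$. Let $\boldsymbol x$ maximize $\sum_aU_ah(x_a)$ over $\mathcal X$, and put $p_a=x_a\wedge1$. For any $\gamma>0$, set $\Delta_a=\lambda^*-\mu_a$ on $\mathcal I$ and $\Delta_a=\gamma$ on $\mathcal G$. Then*

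$$
r(\boldsymbol x)\le2\sum_{a\in\mathcal I\cup\mathcal G}p_a\varepsilon_a\mathbf1\{\varepsilon_a\ge\Delta_a\}+\frac1{\lambda^*}\sum_ap_a\varepsilon_a^2+\frac{\gamma^2}{\alpha_*}.\tag{5}
$$

An error is charged linearly only when it reaches the activity's gap. The last term pays for giving the tied activities a gap. The policy itself does not use $\gamma$.

### 3.2. Errors over the Horizon

Let $J=1\vee\lceil\log_4T\rceil$. The activation probability spent on $a$ at error level $z$ or above is

$$
Q_a(z)=\sum_{t=1}^Tp_{t,a}\mathbf1\{\varepsilon_{t,a}\ge z\}.
$$

**PROPOSITION 3 (Optimism and error tails).** *Fix $L\ge L_c\vee1$. The following hold on every instance.*

*(i) With probability at least $1-KJe^{-L_c}$, we have $\varepsilon_{t,a}\ge0$ for all $a$ and $t\le T$.*

*(ii) With probability at least $1-KJe^{-L}$, we have $Q_a(z)\le64L/z^2$ for all $a$ and $z>0$.*

Summed over time, both error terms in (5) become integrals of $Q_a$. Part (ii) therefore controls them together.

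## 4. Regret Guarantees

Section 4.1 gives the main theorem. Section 4.2 gives two further consequences of the same estimates.

### 4.1. Instance-Dependent Regret

**THEOREM 1 (Instance-dependent bound with explicit constants).** *Suppose $\lambda^*>0$, $L_c>0$, and $L\ge L_c\vee1$. With probability at least $1-KJ(e^{-L_c}+e^{-L})$,*

$$
\mathcal R_{\mathsf U}(T)\le256L\sum_{a\in\mathcal I}\frac1{\lambda^*-\mu_a}+\frac{64KL\log(eT)}{\lambda^*}+80\,\alpha_*^{-1/3}G^{2/3}T^{1/3}L^{2/3}.\tag{6}
$$

To recover (1), we take $\alpha_G$ to be any coefficient with the role that Yang et al. describe, namely

$$
r(\boldsymbol x)\ge\alpha_G\Big(\sum_{a\in\mathcal G}(x_a\wedge1)-S^*\Big)^2\quad\text{for all }\boldsymbol x\in\mathcal X\text{ with }\sum_ax_a=B.\tag{7}
$$

**COROLLARY 1 (The bound of Yang et al.).** *Suppose $\lambda^*>0$ and $\log(2KJ/\alpha_T)\le L_c\le\kappa L_T$ for a numerical constant $\kappa\ge1$. For every $\alpha_G\in(0,\infty]$ satisfying (7), the bound (1) holds with probability at least $1-\alpha_T$ and $C=256\kappa$. It remains true with $L_T^{2/3}$ in place of $L_T^{4/3}$.*

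The range for $L_c$ includes the usual union-bound calibration over activities, tails, and observation counts. It also includes the smaller calibration over $J$ geometric blocks of counts. The term $KJe^{-L_c}$ in Theorem 1 is used only to bound the probability that optimism fails, so any other valid bound on that probability may replace it.

### 4.2. Uniform Regret and Funded Ties

**COROLLARY 2 (Further guarantees).** *Suppose both events in Proposition 3 hold.*

*(i) On every instance, including those with $\lambda^*=0$,*

$$
\mathcal R_{\mathsf U}(T)\le8\sqrt{KBTL\log(eT)}.
$$

*(ii) If $\lambda^*>0$ and $S^*>0$, the last term of (6) can be replaced by $64GL\log(eT)/(\alpha_*S^*)$.*

For $L_c$ as in Corollary 1, part (i) gives $8\sqrt{\kappa KBT}\,L_T$ with probability at least $1-\alpha_T$. Since $r\le J^*\le B\wedge\sqrt{KB}$ and $\alpha_TT\le b$, the failure event adds at most $b(B\wedge\sqrt{KB})$ in expectation. This is Theorem 2 of Yang et al.

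Part (ii) gives polylogarithmic regret on a fixed instance whenever the optimum funds the tied activities. It is consistent with their cube-root lower bound, whose two instances have $S^*=0$ and $S^*=O(T^{-1/3})$.

## 5. Conclusions and Future Work

The instance-dependent and uniform guarantees for VA-UCB follow from an exchange inequality and a tail bound on optimistic errors. We have treated unit minima and square-root rewards, which is the setting of (1). Proposition 3 does not use the allocation rule, so it may also help with other reward shapes or with hard per-period budgets.

## References

Bachoc F, Cesa-Bianchi N, Cesari T, Colomboni R (2025) Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence* (Oxford University Press).

Howard SR, Ramdas A, McAuliffe J, Sekhon J (2021) Time-uniform, nonparametric, nonasymptotic confidence sequences. *The Annals of Statistics* 49(2):1055–1080.

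Kveton B, Wen Z, Ashkan A, Valko M (2014) Learning to act greedily: Polymatroid semi-bandits. arXiv:1405.7752.

Liu X, Zuo J, Wang S, Lui JCS, Hajiesmaili M, Wierman A, Chen W (2023) Contextual combinatorial bandits with probabilistically triggered arms. arXiv:2303.17110.

Luedtke A, Kaufmann E, Chambaz A (2019) Asymptotically optimal algorithms for budgeted multiple play bandits. *Machine Learning* 108. arXiv:1606.09388.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems*, volume 26, 2256–2264.

Simchowitz M, Jamieson K (2019) Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.

Ville J (1939) *Étude critique de la notion de collectif* (Gauthier-Villars).

Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. arXiv:1703.01610.

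Yang J, Lu X, Wen Y, Chen C, Lu W, Zhou Z, Zhou J (n.d.) Learning to activate and scale: Resource allocation with semi-bandit feedback. Manuscript.

## Appendix A. Proof of the Main Theorem

### A.1. Proof of Proposition 2

Write $r=r(\boldsymbol x)$ and $\delta=\delta(\boldsymbol x)$. Choose the tied coordinates of an optimizer $\boldsymbol x^*$ by starting from $(p_a)_{a\in\mathcal G}$ and either only raising or only lowering them, within $[0,1]$, until they sum to $S^*$. Put $k_a=(p_a-x_a^*)_+\le p_a$. Then $\sum_{a\in\mathcal G}k_a=\delta$, and $k_a=0$ outside $\mathcal I\cup\mathcal G$. Since $\boldsymbol x$ is optimal for $\boldsymbol U$,

$$
r\le\sum_a\varepsilon_a\big[h(x_a)-h(x_a^*)\big].\tag{8}
$$

If $x_a>x_a^*$, then $x_i<x_i^*$ for some $i$, because $\boldsymbol x^*$ spends the whole budget. Moving a little resource from $a$ to $i$ is feasible and cannot improve $\boldsymbol x$ under $\boldsymbol U$. Together with optimism, concavity, and (3), this gives

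$$
U_ah'_-(x_a)\ \ge\ U_ih'_+(x_i)\ \ge\ \mu_ih'_-(x_i^*)\ \ge\ \lambda^*.\tag{9}
$$

We claim that every activity satisfies

$$
h(x_a)-h(x_a^*)\le k_a+\frac{p_a\varepsilon_a}{2\lambda^*}.
$$

Let $y=x_a^*\vee1$. If $x_a\le y$, the left side is either nonpositive or equal to $k_a$. If $x_a>y$, then $p_a=1$ and the left side equals $k_a+\sqrt{x_a}-\sqrt y$. In that case, (9) gives $\sqrt{x_a}\le U_a/(2\lambda^*)$. Also, $x_a^*\le y<n_a$ and (3) give $\mu_ah'_+(y)\le\lambda^*$, that is, $\sqrt y\ge\mu_a/(2\lambda^*)$. The claim follows, and (8) yields

$$
r\le\sum_{a\in\mathcal I\cup\mathcal G}\varepsilon_ak_a+\frac1{2\lambda^*}\sum_ap_a\varepsilon_a^2.\tag{10}
$$

In the first sum, a term with $\varepsilon_a\ge\Delta_a$ is at most $p_a\varepsilon_a$. The terms with $\varepsilon_a<\Delta_a$ vanish on $\mathcal I$, since $k_a>0$ forces $U_a\ge\lambda^*$ by (9). On $\mathcal G$, by (4), they total at most

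$$
\gamma\delta\le\gamma\sqrt{r/\alpha_*}\le\frac r2+\frac{\gamma^2}{2\alpha_*}.
$$

Subtracting $r/2$ and doubling proves (5). ∎

### A.2. Proof of Proposition 3

We use Ville's inequality (Ville 1939): a nonnegative supermartingale starting at one ever reaches $e^\ell$ with probability at most $e^{-\ell}$. We also use the Hoeffding and Bernstein moment bounds (Boucheron et al. 2013, Chapter 2). For $X\in[0,1]$ with mean $\mu$, and $v=\mu(1-\mu)$, they give

$$
\log\mathbb Ee^{\eta(X-\mu)}\le\frac{\eta^2}8\quad(\eta\in\mathbb R),\qquad \log\mathbb Ee^{\theta(\mu-X)}\le\frac{v\theta^2}{2(1-\theta\mu/3)}\quad(0<\theta\mu<3).
$$

The second bound uses $\mu-X\le\mu$ and $\operatorname{Var}X\le v$. Both apply conditionally on the history and activation.

Fix an activity, drop its index, and write

$$
D_t=\sum_{\tau<t}A_\tau(X_\tau-\mu),\qquad P_t=\sum_{\tau<t}p_\tau.
$$

Each part applies Ville's inequality $J$ times per activity, so a union bound gives the stated probabilities.

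**Part (i).** Optimism is immediate if $N_t=0$. It is also immediate if $v=0$, since every observation then equals $\mu$. Otherwise, for $j\in[J]$, put $s=2^{j-1}\sqrt{v/L_c}$ and $\theta=1/(s+\mu/3)$. The Bernstein bound equals $\theta v/(2s)$, so $\exp\{-\theta D_t-\theta N_tv/(2s)\}$ is a supermartingale. Except with probability $e^{-L_c}$,

$$
-D_t\le\frac{N_tv}{2s}+sL_c+\frac{\mu L_c}3\qquad\text{for all }t.
$$

Given $t\le T$, choose $j$ with $w=2^{j-1}/\sqrt{N_t}\in[1/2,1]$. The first two terms on the right sum to $(w+\frac1{2w})\sqrt{N_tvL_c}\le\frac32\sqrt{N_tvL_c}$. Dividing by $N_t$ shows that $u=\mu$ satisfies the inequality in (2). Hence $U_t\ge\mu$.

**Part (ii).** Let $\eta=2^{-j}$ with $j\in[J]$. Hoeffding's bound and the inequality $1-e^{-7y/8}\ge y/2$ on $[0,1]$ give

$$
\mathbb E\big[e^{A_t(\eta(X_t-\mu)-\eta^2)}\mid\mathscr H_{t-1}\big]\le1-p_t+p_te^{-7\eta^2/8}\le e^{-\eta^2p_t/2}.
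$$

Thus $\exp\{\eta D_t-\eta^2N_t+\eta^2P_t/2\}$ is a supermartingale. Except with probability $e^{-L}$,

$$
\eta D_t\le L+\eta^2N_t-\eta^2P_t/2\qquad\text{for all }t.\tag{11}
$$

Definition (2) gives $N_t\varepsilon_t\le D_t+\frac34\sqrt{N_tL}+L/3$, which also holds when $N_t=0$. Multiply by $\eta$, use $\frac34\eta\sqrt{N_tL}\le\eta^2N_t+9L/64$, and apply (11). Since $9/64+1/3<1/2$,

$$
\eta N_t(\varepsilon_t-2\eta)\le\frac{3L-\eta^2P_t}2.
$$

Whatever the value of $N_t$, the inequality $\varepsilon_t\ge2\eta$ therefore forces $P_t\le3L/\eta^2$. Applying this at the last such period, if there is one, gives

$$
Q(2\eta)\le3L/\eta^2+1\le4L/\eta^2.
$$

For $2^{1-J}\le z\le1$, choose $j$ with $2\eta\le z<4\eta$. Then $Q(z)\le Q(2\eta)\le64L/z^2$. For smaller $z$, we have $Q(z)\le T\le4^J\le4/z^2$. For $z>1$, we have $Q(z)=0$. ∎

### A.3. Proof of Theorem 1

Work on both events of Proposition 3, and put $M=64L$. Then $0\le\varepsilon_{t,a}\le1$ and $Q_a(z)\le T\wedge(M/z^2)$. For every activity and every $\Delta>0$,

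$$
\sum_tp_{t,a}\varepsilon_{t,a}\mathbf1\{\varepsilon_{t,a}\ge\Delta\}=\int_0^\infty Q_a(z\vee\Delta)\,dz\le\frac{2M}\Delta.\tag{12}
$$

Splitting the next integral at $T^{-1/2}$ gives

$$
\sum_tp_{t,a}\varepsilon_{t,a}^2=\int_0^12zQ_a(z)\,dz\le1+M\log T\le M\log(eT).\tag{13}
$$

Summing (5) over time now yields, for every $\gamma>0$,

$$
\mathcal R_{\mathsf U}(T)\le\sum_{a\in\mathcal I}\frac{4M}{\lambda^*-\mu_a}+\frac{KM\log(eT)}{\lambda^*}+\frac{4MG}\gamma+\frac{T\gamma^2}{\alpha_*}.
$$

If $\alpha_*=\infty$, let $\gamma\to\infty$. Otherwise take $\gamma=(MG\alpha_*/T)^{1/3}$, so that the last two terms sum to $5(MG)^{2/3}(T/\alpha_*)^{1/3}$. This is (6). ∎

## Appendix B. Remaining Proofs

### B.1. Proof of Proposition 1

Fix an optimizer $\boldsymbol x^*$ and $\boldsymbol x\in\mathcal X$. Set

$$
g_a=\mu_a[h(x_a^*)-h(x_a)]-\lambda^*(x_a^*-x_a),\qquad d_a=(x_a^*-x_a)_+.
$$

By (3), $g_a\ge0$ and $\sum_ag_a\le r(\boldsymbol x)$. The activities with $\mu_a>\lambda^*$ receive $B-S^*$ under $\boldsymbol x^*$, so the budget gives $\delta(\boldsymbol x)\le\sum_{a:\mu_a>\lambda^*}d_a$.

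Consider such an activity with $d_a>0$. If $x_a^*=1$, then $g_a=(\mu_a-\lambda^*)d_a\ge(\mu_a-\lambda^*)d_a^2$. If $x_a^*>1$, then (3) gives $\mu_a\ge2\lambda^*\sqrt{x_a^*}$. Using $h(x_a)\le\sqrt{x_a}$, we obtain

$$
g_a\ge\lambda^*\big(\sqrt{x_a^*}-\sqrt{x_a}\big)^2\ge\frac{\lambda^*d_a^2}{4x_a^*}.
$$

Cauchy–Schwarz and $\sum_ax_a^*=B$ now give

$$
\delta(\boldsymbol x)^2\le r(\boldsymbol x)\Big(\frac{4B}{\lambda^*}+\sum_{a:\mu_a>\lambda^*}\frac1{\mu_a-\lambda^*}\Big).\qquad∎
$$

### B.2. Proof of Corollary 1

Any $\boldsymbol x\in\mathcal X$ can be raised coordinatewise until it spends $B$. This neither increases $r$ nor decreases $\delta$, so (7) implies $\alpha_G\le\alpha_*$. Apply Theorem 1 with $L=\kappa L_T$. Its failure probability is at most $2KJe^{-L_c}\le\alpha_T$. Since $1\le\log(eT)\le L_T$, (6) gives both claims. ∎

### B.3. Proof of Corollary 2

**Part (i).** Inequality (8) holds for any optimizer, whatever the price. Since $h(x_{t,a})=\sqrt{p_{t,a}x_{t,a}}$, Cauchy–Schwarz gives

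$$
\mathcal R_{\mathsf U}(T)\le\sum_{t,a}\varepsilon_{t,a}\sqrt{p_{t,a}x_{t,a}}\le\Big(BT\sum_{t,a}p_{t,a}\varepsilon_{t,a}^2\Big)^{1/2}.
$$

This step follows Yang et al. Now apply (13), which does not involve the price.

**Part (ii).** Return to (10), and put $S=\sum_{a\in\mathcal G}p_a$ and $W=\sum_{a\in\mathcal G}p_a\varepsilon_a^2$. If $\delta=0$, the tied terms of the first sum vanish. Otherwise $S>S^*$, and we may choose $x_a^*=p_aS^*/S$ on $\mathcal G$. Then $k_a=p_a\delta/S$, so

$$
\sum_{a\in\mathcal G}\varepsilon_ak_a\le\delta\sqrt{W/S}\le\sqrt{\frac{rW}{\alpha_*S^*}}\le\frac r2+\frac W{2\alpha_*S^*}.
$$

Hence (5) holds with its first sum restricted to $\mathcal I$ and its last term replaced by $W/(\alpha_*S^*)$. Sum over time using (12) and (13). ∎
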